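# Counting Periods: Sharp Thresholds for Pruning RoPE without Changing Stable Logits

Claude

*Autonomous unpublished manuscript*

## Abstract

WavePrune drops each channel of Rotary Position Embedding (RoPE) after one rotation period, without retraining. We ask how many periods are needed to protect *stable* logits: those of a fixed query and key that stay within a small tolerance when their distance is stretched up to twofold. For head dimension $d_h$ and base $\theta$, the threshold is asymptotically $D=d_h/(2\ln\theta)$. Fix $0<\eta<1$. With $(1+\eta)D$ periods, the standard schedule preserves every stable logit to within $O(\sqrt{d_h})$ times the sum of its tolerance and an $e^{-\Omega(D)}$ fraction of its norm. With $(1-\eta)D$ periods and large $D$, this fails for every schedule in the same frequency range whose channels have distinct windows.

Our main theorem determines the worst-case error up to polynomial factors in $d_h$. It holds for the standard schedule, large $D$, at least one period, distances between $6D^2$ and $\theta$, and a norm-to-tolerance ratio $e^{bD}$ with $b$ fixed. The error falls from the norm to the tolerance between two explicit thresholds whose arithmetic–geometric mean is exactly $D$. Finally, reweighting the retained channels removes the dependence on $D$. For any schedule and any distance above two, one period then leaves an error of at most the tolerance plus 9% of the norm.

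## 1 Introduction

RoPE (Su et al., 2024) tells an attention head how far apart two tokens are by rotating pairs of query and key coordinates at different speeds. More formally, a fixed query and key at lag $t$ have the logit

$$L(t)=\operatorname{Re}\sum_{c=0}^{m-1}z_c\,e^{if_ct},\qquad m=d_h/2, \tag{1}$$

where $f_c$ is the frequency of channel $c$ and $z_c\in\mathbb C$ depends on the two vectors.

G. Du et al. (2026) proposed WavePrune, which deletes a term of this sum once it has completed one period. Without retraining, it improves four of their five models and harms the fifth. Their theory shows that later periods create "ghost" sub-diagonals in attention maps. It does not say what else is lost when those periods are removed.

Pruning is meant to change logits that oscillate with distance. It should leave a logit alone if that logit is already insensitive to distance, as in retrieval by content. *How many periods must be kept to guarantee this?*

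There are two natural answers. A single channel takes all of its values within one period, so one may expect a stable logit to make no use of channels that have completed a rotation. On the other hand, neighboring channels have similar frequencies and can cancel each other. A cut between them would expose an oscillation that the original head did not have.

We show that cancellation decides the worst case: **for large $D=d_h/(2\ln\theta)$, the threshold is $D$ periods.**

**Our Contributions.** All results concern a fixed query and key, and make no assumption on how they were trained.

- We prove that $(1+\eta)D$ periods protect stable logits under the standard schedule, up to a factor $O(\sqrt{d_h/\eta})$ and an exponentially small term. For large $D$, no schedule in the same frequency range with distinct channel windows achieves this with $(1-\eta)D$ periods (Theorem 1).
- We find the exact exponent of the worst-case error for the standard schedule, when $D$ is large, the range of lags has length between $6D^2$ and $\theta$, and the norm-to-tolerance ratio is $e^{bD}$ (Theorem 2). Stable logits drawn from a natural Gaussian model have the same exponent (Corollary 1).
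- We give a pruning rule with the same sparsity pattern whose worst-case error over schedules is optimal, up to the tolerance. A second rule needs no norm bound and, on the standard schedule at long distances, uses about $D/2$ periods (Theorem 3).

## 2 Preliminaries

**Logits and norms.** View channel $c$ of the query and key as complex numbers $q_c,k_c$. Then (1) holds with $z_c=q_c\overline{k_c}/\sqrt{d_h}$, and every $z\in\mathbb C^m$ arises from some pair. We call $\|z\|_1$ the *norm* of the pair. It is at most $\|q\|\|k\|/\sqrt{d_h}$.

**Frequency schedule.** The standard schedule is

$$f_c=\theta^{-c/m}=e^{-c/D},\qquad D=\frac{d_h}{2\ln\theta}.$$

Thus $D$ counts the channels per factor $e$ in frequency.

**Pruning.** WavePrune with $P$ periods gives channel $c$ the window $\lfloor2\pi P/f_c\rfloor$. At lag $\delta\ge1$, it discards the frequencies above $F=2\pi P/\delta$. The *pruning error* is

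$$\mathcal E=\operatorname{Re}\sum_{f_c>F}z_ce^{if_c\delta}.$$

If every error in a row is at most $e_0$ in absolute value, every attention score in that row changes by a factor of at most $e^{2e_0}$.

**Stability.** Let $I$ be a range of $T+1\ge2$ consecutive integer lags containing $\delta$. A pair is *$\varepsilon$-stable* if $\max_IL-\min_IL\le\varepsilon$. We write $\ell$ and $\sigma$ for the mean and standard deviation of $L$ over $I$. Then $|\ell|\le\|z\|_1$, and $\varepsilon$-stability implies $\sigma\le\varepsilon$. Let

$$N=\frac{FT}{2\pi}=\frac{PT}{\delta}$$

be the number of periods that the cutoff frequency completes across $I$. The main example is $I=\{\delta,\dots,2\delta\}$, for which $N=P$.

## 3 How Many Periods Are Enough

### 3.1 Analysis: Cancellation between Channels

**Independent phases need only one period.** Fix the magnitudes $|z_c|$ and draw their phases independently and uniformly. For $F<f\le\pi$, the average of $e^{ift}$ over $I$ has modulus at most $\pi/(Tf)\le1/(2N)$. Hence $N\ge1$ gives

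$$\mathbb E\,\mathcal E^2=\tfrac12\sum_{f_c>F}|z_c|^2\le\tfrac43\,\mathbb E\,\sigma^2 .$$

In this model, pruning removes little more than the fluctuation already present.

**Correlated phases need more.** Give the two standard channels on either side of the cutoff amplitude $B/2$ and opposite values $\pm B/2$ at lag $\delta$. Their frequencies differ by $O(F/D)$, so the logit is $O(BN/D)$ throughout $I$. Yet $|\mathcal E|=B/2$. The next theorem locates the point at which such cancellation stops. We prove it in Appendix A.

**Theorem 1 (Sharp Threshold).** *Let $0<\eta\le1$.*

*(a) Suppose that $f_0\le1$ and $f_c/f_{c+1}\ge e^{1/D}$ for all $c$, where $D\ge1$. If $N\ge(1+\eta)D$, then every pair satisfies*

$$\frac{|\mathcal E|}{\sqrt m}\le\Big(\sum_{f_c>F}|z_c|^2\Big)^{1/2}\le\frac{72}{\sqrt\eta}\Big(\sigma+e^{-\eta^2N/64}\|z\|_1\Big).$$

*(b) Take any $m$ frequencies in $[1/\theta,1]$, where $\theta\ge e$ and $D=m/\ln\theta\ge1000/\eta^3$. Suppose that $0<P\le(1-\eta)D$ and that the $m$ windows are distinct. Then for every $B>0$ there are a lag $\delta$ and a pair of norm $B$ with*

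$$\max_{\delta\le t\le2\delta}|L(t)|\le Be^{-\lfloor\eta^3D/1000\rfloor}\qquad\text{and}\qquad|\mathcal E|\ge\frac{B}{2d_h}.$$

That is, pruning below the threshold can create a ghost: a key whose logit was exponentially small throughout the range receives a large one. Among the schedules in (b), the standard one asymptotically needs the fewest periods. Its windows are distinct when $P\ge D/(2\pi)$. The next theorem also covers smaller $P\ge1$.

### 3.2 Main Result: The Exact Error

When the norm is exponentially larger than the tolerance, the threshold widens into an interval. For $b>0$, define $0<\alpha<1<\beta$ by

$$\operatorname{AGM}(\alpha,\beta)=1,\qquad b=\frac{\pi^2}{4}(\alpha^2+\beta^2)-\frac\pi4\operatorname{Per}(\alpha,\beta). \tag{2}$$

Here $\operatorname{AGM}$ is the arithmetic–geometric mean, and $\operatorname{Per}$ is the perimeter of the ellipse with the given semi-axes. The solution is unique (Appendix B.1).

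Let $\nu$ be the law of $\alpha^2\cos^2\phi+\beta^2\sin^2\phi$ for a uniform angle $\phi$. Set $\Psi_b(x)=b$ for $0\le x\le\alpha$ and $\Psi_b(x)=0$ for $x\ge\beta$. In between, set

$$\Psi_b(x)=\pi\int_x^\beta\frac{\sqrt{(y^2-\alpha^2)(\beta^2-y^2)}}{y}\int\frac{d\nu(s)}{\sqrt s\,(y+\sqrt s)}\,dy. \tag{3}$$

This function is continuous and non-increasing (Lemma 1).

**Theorem 2 (Arithmetic–Geometric Mean Law).** *For every $b>0$ there are $C$ and $D_0$ with the following property. Take the standard schedule with $D\ge D_0$, a range with $6D^2\le T\le\theta$, and a cutoff $F<1$ with $N\ge1$. Let $B/\varepsilon=e^{bD}$, and let $\mathcal E^\star$ be the largest $|\mathcal E|$ among $\varepsilon$-stable pairs of norm at most $B$. Then*

$$d_h^{-C}\,\varepsilon\,e^{D\Psi_b(N/D)}\le\mathcal E^\star\le d_h^{C}\,\varepsilon\,e^{D\Psi_b(N/D)}.$$

*The upper bound also holds if stability is weakened to $\sigma\le\varepsilon$.*

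Up to polynomial factors, the error is as large as the norm allows until $\alpha D$ periods. It reaches the tolerance at $\beta D$ periods. The condition $F<1$ only says that some channel is discarded. The proof is in Appendix B.

| $b$ | 0.148 | 0.590 | 1.615 | 6.285 |
|---|---|---|---|---|
| $\alpha$ | 0.835 | 0.686 | 0.519 | 0.235 |
| $\beta$ | 1.180 | 1.373 | 1.641 | 2.353 |

*Table 1: Solutions of (2).*

**Typical stable pairs behave like the worst case.** Cancellation does not require an adversary. It appears once a Gaussian prior is combined with a penalty on instability.

**Corollary 1 (Typical Error).** *In the setting of Theorem 2, draw $z$ with density proportional to*

$$\exp\Big(-\frac{\|z\|_2^2}{2B^2}-\frac{\sigma^2}{2\varepsilon^2}\Big).$$

*Then $\mathcal E$ is a centered Gaussian whose standard deviation is $\varepsilon e^{D\Psi_b(N/D)}$, up to polynomial factors in $d_h$.*

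### 3.3 Optimal Pruning: Soft Windows

The lower bounds above use the fact that WavePrune leaves its retained channels unchanged. More generally, a *pruning rule* is any estimate of $L(\delta)$ from the coefficients $z_c$ with $f_c\le F$. A *soft window* is a rule of the form

$$\widetilde L=\operatorname{Re}\sum_{f_c\le F}W(f_c)\,z_ce^{if_c\delta},\qquad W(f)=\sum_{t\in I}p_te^{if(t-\delta)},$$

where $p$ is a probability vector that does not depend on the query or key. It reads the same channels as WavePrune. Let $\operatorname{Ch}_T$ denote the Chebyshev polynomial of degree $T$.

**Theorem 3 (Soft Windows).** *Consider schedules with frequencies in $(0,\pi]$, and let $0<F<\pi$.*

*(a) Put $A=\operatorname{Ch}_T(1/\cos(F/2))$, so that $A\ge\cosh(\pi N)$. One soft window satisfies*

$$|\widetilde L-L(\delta)|\le\varepsilon+B/A$$

*for every schedule and every $\varepsilon$-stable pair of norm at most $B$. For every pruning rule, the supremum of the error over schedules and such pairs is at least $B/A$.*

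*(b) If $\sum_{f_c>F}\lceil\pi/f_c\rceil\le T$, then some soft window satisfies $\widetilde L=\sum_{t\in I}p_tL(t)$ for every pair. In particular, its error on $\varepsilon$-stable pairs is at most $\varepsilon$, whatever their norm.*

We prove this in Appendix C. In (a), the term $B/A$ is below $0.087B$ at $N=1$ and below $0.004B$ at $N=2$. The rule in (b) also preserves retrieval by unstable pairs. If one key beats another by a given margin at all lags in their respective ranges, it still does so after pruning.

## 4 Implications for Existing Models

**Periods without a norm bound.** Suppose that consecutive frequencies have ratio at least $e^{1/D}$, and take $I=\{\delta,\dots,2\delta\}$ with $\delta>\max(m,2P)$. Summing a geometric series shows that Theorem 3(b) applies when

$$P\ge\frac{P_0}{1-m/\delta},\qquad P_0=\frac1{2(1-e^{-1/D})}.$$

Rescalings such as YaRN (Peng et al., 2024) do not decrease these ratios. This bound and Theorem 1(a) therefore cover them too.

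| Schedule | $d_h$ | $\theta$ | $D$ | $P_0$ |
|---|---|---|---|---|
| GPT-2 with RoPE | 64 | $10^4$ | 3.47 | 2.00 |
| Qwen3-8B | 128 | $10^6$ | 4.63 | 2.58 |
| Llama3.1-8B | 128 | $5\times10^5$ | 4.88 | 2.70 |

*Table 2: Three schedules used by G. Du et al. (2026).*

For Qwen3-8B, three softly weighted periods thus preserve every stable logit to within its tolerance at every lag $\delta\ge512$.

**Where one hard period is safe.** Suppose that a pair is stable over a whole context of length $n$, so that $T=n$ and $N=n/\delta$ for $P=1$. In the regime of Theorem 2, the error is at the level of the tolerance for $\delta\le n/(\beta D)$. It can be at the level of the norm for $\delta\ge n/(\alpha D)$. For these pairs, the risk comes only from pruning channels whose wavelength exceeds about $n/(\beta D)$.

## 5 Related Work

**Channel-wise Windows.** WavePrune (G. Du et al., 2026) keeps one period by default, and ATFlash (Hayashi et al., 2026) keeps two. Both choices are motivated by aliasing and tested empirically. Soft attenuation of fast components appears in xPos (Sun et al., 2023) and Mip-NeRF (Barron et al., 2021). Our stability condition is inspired by the deformation stability of Mallat (2012).

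**Understanding Rotary Position Embeddings.** Barbero et al. (2025) associate slow channels with content. Y. Du et al. (2026) analyze position aliasing, and Zilberman and Rosset (2026) describe logit fluctuations at large distances. Closest to our work, Wu et al. (2026) bound the mean and variance of a high-frequency band whose cutoff is a multiple of $D$ periods, so this scale already appears there. Their estimate treats the band in isolation. We control the band from the *total* logit, in which slow channels may cancel it, and we identify the sharp constant and the failure below it.

**Exponential Sums.** Density thresholds for exponentials go back to Ingham (1936) and Landau (1967). Moitra (2015) proved a sharp separation threshold for super-resolution. Theorem 1 adapts these ideas to schedules whose slow frequencies cannot be resolved at all. Theorem 2 follows the constrained-equilibrium approach of Rakhmanov (1996) and Dragnev and Saff (1997). To our knowledge, its explicit solution and matching bounds are new. The filters in Theorem 3 are classical: (a) uses the window of Dolph (1946), and (b) is an integer version of the half-period shifts of Kozma and Oravecz (2002).

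## 6 Conclusion and Future Work

For large $D$, a hard window needs about $D=d_h/(2\ln\theta)$ periods to protect all stable logits whose norm-to-tolerance ratio is superpolynomial in $d_h$ but subexponential in $D$. Theorem 2 gives the exact correction for exponential ratios. Soft windows admit guarantees that do not depend on the dimension.

The results have the following limitations:

- **Finite dimensions.** Theorems 1 and 2 are informative for large $D$, while Table 2 has $D<5$. Theorem 3 has useful constants at these sizes. We ran no experiments and make no claim about benchmark scores.
- **Whole networks.** A layer can be robust even if none of its logits is stable. Three heads reading one fast channel with phases $0$ and $\pm2\pi/3$ always include one whose cosine is at least $1/2$. Our guarantees do not cover this mechanism, or changes that pruning causes in later queries and keys.

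## A Proof of Theorem 1

### A.1 Above the Threshold

We use the following form of the Hilbert inequality of Montgomery and Vaughan (1974). If real numbers $\omega_j$ are $\Delta$-separated modulo $2\pi$, then over any $M$ consecutive integers $t$,

$$\sum_t\Big|\sum_ja_je^{i\omega_jt}\Big|^2\ge\Big(M-\frac{2\pi}\Delta\Big)\sum_j|a_j|^2. \tag{4}$$

**Step 1: A high-pass filter.** Put $\gamma=\eta/10$ and $\xi=e^{-\gamma^2FT/4}\le e^{-\eta^2N/64}$. The claim is trivial if $\xi>1/20$ or $F\ge1$, so assume otherwise.

Let $Z$ be a centered Gaussian of variance $v=F/(2T)$, and let $F_1=(1-\gamma/2)F$. The function

$$f\mapsto\Pr\big(f+Z\in[-F_1,F_1]\bmod2\pi\big)$$

is at least $1-2\xi$ for $|f|\le(1-\gamma)F$, and at most $2\xi$ for $F\le|f|\le\pi$. Its Fourier coefficients are $e^{-vt^2/2}\sin(F_1t)/(\pi t)$. Since $v\gamma^2T^2=2\ln(1/\xi)$, those with $|t|>\gamma T$ have absolute sum at most

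$$\frac2\pi\Big(\xi+\frac{\xi}{v\gamma^2T^2}\Big)\le2\xi.$$

Delete these coefficients and subtract the result from $1$. This gives an even real trigonometric polynomial $p$ of degree at most $\gamma T$. It satisfies $|p|\le2$ everywhere, $|p|\le4\xi$ on $[0,(1-\gamma)F]$, and $p\ge1/2$ on $[F,\pi]$.

**Step 2: The remaining frequencies are separated.** Convolve $L-\ell$ with the coefficients of $p$. On at least $(1-2\gamma)T$ consecutive lags, the output uses only values in $I$. By Parseval's identity, its $\ell_2$ norm on those lags is at most $2\sigma\sqrt{T+1}$.

The constant term and the channels with $f_c\le(1-\gamma)F$ contribute at most $8\xi\|z\|_1$ at each lag. The other frequencies $\pm f_c$ are $(1-\gamma)F/D$-separated. The factor in (4) is therefore at least

$$T\Big(1-2\gamma-\frac1{(1-\gamma)(1+\eta)}\Big)\ge\frac{\eta T}5.$$

Each discarded channel gives two coefficients of modulus at least $|z_c|/4$. Hence

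$$\frac{\eta T}{40}\sum_{f_c>F}|z_c|^2\le(T+1)\big(2\sigma+8\xi\|z\|_1\big)^2.$$

Part (a) follows from $T+1\le2T$, $8\sqrt{80}<72$ and Cauchy–Schwarz. ∎

### A.2 Below the Threshold

**Step 1: A crowded band.** Put $\gamma=\eta/10$ and $r=\lfloor\gamma^3D\rfloor\ge1$. Cover $[1/\theta,1]$ by $\lceil(\ln\theta)/\gamma\rceil$ intervals of the form $[F_0,F_0e^\gamma]$. One of them contains $n_0\ge\gamma(1-\gamma)D$ frequencies, and we use only these. Let

$$T_0=\frac{2\pi(1-\eta)D}{F_0},\qquad T_1=(1+\gamma)T_0,\qquad\Omega=\frac{4er}{\gamma T_0}.$$

**Step 2: A combination that nearly vanishes.** Let $\chi$ be the indicator of $[-\gamma T_0/4,\,T_0+\gamma T_0/4]$, convolved with $r$ centered uniform densities of width $\gamma T_0/(2r)$. Then $\chi=1$ on $[0,T_0]$, its support has length $T_1$, and

$$\Big|\int\chi(t)e^{-i\omega t}dt\Big|\le\frac2{|\omega|}\Big(\frac\Omega{e|\omega|}\Big)^r.$$

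Let $S(t)=\sum_ca_ce^{if_ct}$, and expand $\chi S$ in a Fourier series of period $T_1$. The number of Fourier frequencies within $\Omega$ of the band is at most

$$1+\frac{T_1}{2\pi}\big(F_0(e^\gamma-1)+2\Omega\big)\le1+\gamma(1-8\gamma)D+\frac{4r}\gamma<n_0.$$

We can therefore make all of these coefficients vanish with some $a$ satisfying $\|a\|_1=1$. Comparing with an integral, the remaining coefficients have absolute sum at most

$$2e^{-r}\Big(\frac2{T_1\Omega}+\frac1{\pi r}\Big)\le e^{-r}.$$

Thus $|S|\le e^{-r}$ on $[0,T_0]$.

**Step 3: A bad cutoff.** Order the band from fastest to slowest, and let $A_j$ be the sum of its first $j$ coefficients. We have $A_0=0$, $|A_{n_0}|=|S(0)|\le1/e$, and $\sum_j|A_j-A_{j-1}|=1$. Hence $|A_j|\ge1/(4m)$ for some $1\le j<n_0$.

Let $\delta$ be the window of the $(j+1)$-st channel. Because the windows are distinct, $\delta\ge1$ and exactly the first $j$ channels of the band are discarded at lag $\delta$. Also $\delta\le T_0$. Rotate $a$ so that $A_j>0$, and take $L(t)=B\operatorname{Re}S(t-\delta)$. This proves (b). ∎

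## B Proof of Theorem 2

**Proof sketch.** After rescaling, the channel frequencies have density $D/|y|$, while the range $I$ can resolve density $D$. We build one entire function $G$. Its zeros are a subset of the channels below $\alpha$, exactly the channels between $\alpha$ and $\beta$, and a superset of them above $\beta$. Removing one zero gives a filter that isolates one channel, which proves the upper bound. The residues of $1/G$ give a stable logit that attains it.

Constants $c,C>0$ depend only on $b$ and may change between occurrences. We assume that $D$ is large, and write $\Psi=\Psi_b$.

### B.1 Step 1: The Density of Zeros

Let $\mathrm K,\mathrm E$ be the complete elliptic integrals of modulus $u=\sqrt{1-\alpha^2/\beta^2}$. The formulas of Gauss for the mean and the standard formula for the perimeter read

$$\int s^{-1/2}d\nu=\frac1{\operatorname{AGM}(\alpha,\beta)}=\frac{2\mathrm K}{\pi\beta},\qquad2\pi\int s^{1/2}d\nu=\operatorname{Per}(\alpha,\beta)=4\beta\mathrm E.$$

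So (2) says that $\beta=2\mathrm K/\pi$ and $b=\mathrm K\cdot\big((2-u^2)\mathrm K-2\mathrm E\big)$. The first factor increases to infinity. The second vanishes at $u=0$ and has derivative $u\big(\mathrm E-(1-u^2)\mathrm K\big)/(1-u^2)>0$. Hence (2) has a unique solution.

**Lemma 1 (Explicit Potential).** *There is an even continuous function $\mu:\mathbb R\to[1/\beta,1/\alpha]$ with $\mu(y)=1/y$ on $[\alpha,\beta]$ such that*

$$U(\zeta)=\int_0^\infty\ln\Big|1-\frac{\zeta^2}{y^2}\Big|\,\mu(y)\,dy$$

*is Lipschitz on $\mathbb C$, $U(\zeta)-\pi|\operatorname{Im}\zeta|$ is bounded, and $U(y)=b-\Psi(|y|)$ for real $y$.*

**Proof.** Let $R(w)=\sqrt{(w-\alpha^2)(w-\beta^2)}$, with its cut on $[\alpha^2,\beta^2]$ and $R(w)\sim w$ at infinity. The measure $\nu$ is the arcsine law on the cut, so $\int d\nu(s)/(w-s)=1/R(w)$. Define

$$H(w)=R(w)\int\frac{s^{-1/2}}{w-s}\,d\nu(s).$$

For real $w$ off the cut, this is an average of $s^{-1/2}$ against a probability measure. It therefore lies in $[1/\beta,1/\alpha]$. Near the cut, subtracting $w^{-1/2}$ from the numerator gives

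$$H(w)=w^{-1/2}+R(w)\int\frac{d\nu(s)}{\sqrt{sw}\,(\sqrt w+\sqrt s)}. \tag{5}$$

At infinity, the first equation of (2) gives

$$H(w)=1+\frac{c_1}w+O(w^{-2}),\qquad c_1=\int s^{1/2}d\nu-\frac{\alpha^2+\beta^2}2.$$

The second equation says that $c_1=-2b/\pi^2$.

The function $h(\zeta)=H(\zeta^2)$ is bounded and analytic in the upper half-plane, and continuous up to the real line. Set $\mu=\operatorname{Re}h$ on that line. By (5), $\mu(y)=1/y$ on $[\alpha,\beta]$, and $\pi\operatorname{Im}h(y)$ is the integrand of (3) there, including its factor $\pi$. On the rest of the positive axis, $\operatorname{Im}h=0$.

By Poisson's formula, the analytic function $\int_0^\infty\frac{2\zeta}{\zeta^2-y^2}\mu(y)\,dy$ has imaginary part $-\pi\operatorname{Re}h$. Both it and $-i\pi h$ are purely imaginary on the imaginary axis, so they are equal. Integrating,

$$U(\zeta)=\pi\operatorname{Im}\int_0^\zeta h\qquad(\operatorname{Im}\zeta\ge0).$$

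The first two claims follow because $h$ is bounded, $h-1=O(\zeta^{-2})$ and $U(\bar\zeta)=U(\zeta)$.

For the last claim, it remains to show that $U(\beta)=b$. On $[\alpha,\beta]$ we have $\operatorname{Im}(h^2)=2\operatorname{Im}h/y$. Shrinking a large circle onto the cut, and using that $H^2=1+2c_1/w+O(w^{-2})$, gives

$$U(\beta)=\frac\pi4\int_{\alpha^2}^{\beta^2}\operatorname{Im}\big(H(w+i0)^2\big)\,dw=\frac\pi4(-2\pi c_1)=b.\qquad∎$$

### B.2 Step 2: Placing the Zeros on the Channels

Call the elements of $X=\{\pm x_0e^{j/D}:j\in\mathbb Z\}$ *nodes*, where $x_0>0$ is arbitrary.

**Lemma 2 (Discretization).** *Let $\lambda_*>1/D$ be a node. There is a symmetric $c/D$-separated set $\Lambda\subset\mathbb R\setminus[-1/D,1/D]$ containing $\lambda_*$, with*

$$\Lambda\cap[-\beta,\beta]\subset X,\qquad X\setminus(-\alpha,\alpha)\subset\Lambda,$$

*such that $G(\zeta)=\prod_{\lambda\in\Lambda,\,\lambda>0}(1-\zeta^2/\lambda^2)$ satisfies*

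$$\bigg|\ln\frac{|G(\zeta)|}{\min\{1,\,D\operatorname{dist}(\zeta,\Lambda)\}}-DU(\zeta)\bigg|\le C_0\ln\big(D(2+|\zeta|)\big) \tag{6}$$

*for all $\zeta\notin\Lambda$. The constants depend only on $b$.*

**Proof.** We choose the positive points in three regions.

1. *Below $\alpha$.* Define $y_j$ by $D\int_0^{y_j}\mu=j$. For each $j\ge1$ with $y_j\le\alpha$, take the largest node $\lambda_j<y_j$. Since $1/y\ge\mu(y)$ here, $\lambda_j\in[y_{j-1},y_j)$. The gap $\lambda_j-\lambda_{j-1}$ is at least $(\alpha-y_j)/D$, because $y_j-y_{j-1}\ge\alpha/D$. It is also at least $y_j/(4D)$, because the two nodes are distinct. So it is at least $\alpha/(5D)$.
2. *Between $\alpha$ and $\beta$.* Take all nodes.
3. *Above $\beta$.* Divide $(\beta,\infty)$ into half-open cells of $\mu$-mass $1/D$. Each has length at least $\alpha/D$. Since $1/y\le\mu(y)$ here, each contains at most one node. Take that node if it exists, and the midpoint otherwise.

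Delete the points in $(0,1/D]$. If $\lambda_*$ is missing, add it and delete the other points of $(0,\alpha)$ within $1/D$ of it. These changes affect $O(1)$ points. After reflection, the set has the stated inclusions and separation. Its counting error

$$\Delta(y)=\#\big(\Lambda\cap(0,y]\big)-D\int_0^y\mu$$

satisfies $|\Delta(y)|\le C\min(1,Dy)$.

Suppose first that $|\operatorname{Im}\zeta|\ge1/D$. Integration by parts gives

$$\big|\ln|G(\zeta)|-DU(\zeta)\big|\le\int_0^\infty|\Delta(y)|\,\Big|\frac1{y-\zeta}+\frac1{y+\zeta}-\frac2y\Big|\,dy.$$

On $y\le2|\zeta|+2$, each of the three terms contributes $O(\ln(D(2+|\zeta|)))$. Beyond that point the kernel is $O(|\zeta|^2/y^3)$ and contributes $O(1)$. This proves (6) in this case.

Otherwise, let $\zeta'=\operatorname{Re}\zeta+i/D$, and consider

$$\Big|\frac{G(\zeta)}{G(\zeta')}\Big|=\prod_{\lambda\in\Lambda}\frac{|\zeta-\lambda|}{|\zeta'-\lambda|}.$$

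The nearest $\lambda$ contributes a factor comparable to $\min\{1,D\operatorname{dist}(\zeta,\Lambda)\}$. By separation, the $j$-th remaining point on either side contributes a factor between $(1+C/j^2)^{-1/2}$ and $1$. The product of these factors is bounded below. Since $D|U(\zeta)-U(\zeta')|\le C$, the estimate at $\zeta'$ implies the one at $\zeta$. ∎

Letting $\zeta\to\lambda\in\Lambda$ in (6) shows that

$$|G'(\lambda)|\ \text{ is within a factor }\ \big(D(2+|\lambda|)\big)^{C_0}\ \text{ of }\ De^{DU(\lambda)}. \tag{7}$$

**Damping and rescaling.** Put $r=\lceil bD+C_0+3\rceil$ and

$$\varphi(\zeta)=\Big(\frac{\sin(\zeta/D)}{\zeta/D}\Big)^r.$$

Then $|\varphi(\zeta)|\le e^{r|\operatorname{Im}\zeta|/D}\min\{1,(D/|\zeta|)^r\}$. On any fixed bounded real interval, $\varphi\ge1/2$ for large $D$.

Let $\bar t$ be the midpoint of $I$. We rescale time by $\tau=(t-\bar t)/\kappa$ and frequency by $y=\kappa f$, where

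$$\frac T{2\kappa}=\pi D\pm\frac rD. \tag{8}$$

The upper bound uses the plus sign and the lower bound uses the minus sign. We take $x_0=\kappa$, so that every $\pm\kappa f_c$ is a node. With either sign, $T/(7D)\le\kappa\le T/(6D)$.

Write $x=N/D$. Then $\kappa F=x(1+O(1/D))$. As $\Psi$ is Lipschitz and vanishes beyond $\beta$, a relative change of $O(1/D)$ in its argument changes $D\Psi$ by $O(1)$.

### B.3 Step 3: The Upper Bound

Assume that $\sigma\le\varepsilon$ and $\|z\|_1\le B$. We claim that every channel satisfies

$$|z_c|\le D^C\varepsilon\,e^{D\Psi(\lambda)},\qquad\lambda=\kappa f_c. \tag{9}$$

Summing over the discarded channels then proves the upper bound, since $\Psi$ is non-increasing and $m,D\le d_h$.

If $\lambda<\alpha$, then (9) follows from $|z_c|\le B$. If $f_cT/(2\pi)>\max(2,64b)D$, apply Theorem 1(a) at that cutoff with $\eta=1$. It gives $|z_c|\le144\varepsilon$.

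In the remaining case, $\alpha\le\lambda\le\max(2,64b)$. Apply Lemma 2 with $\lambda_*=\lambda$, and define

$$g(\zeta)=e^{-bD}\,\frac{\varphi(\zeta)G(\zeta)}{\zeta-\lambda}.$$

This function is entire, of exponential type at most $\pi D+r/D=T/(2\kappa)$. For real $y$, (6) gives

$$|g(y)|\le D\big(D(2+|y|)\big)^{C_0}\min\{1,(D/|y|)^r\}\,e^{-D\Psi(|y|)}. \tag{10}$$

By (7), $|g(\lambda)|\ge D^{-C}e^{-D\Psi(\lambda)}$. Every other node is either a zero of $g$ or lies in $(-\alpha,\alpha)$. Hence $|g|\le D^Ce^{-bD}$ at all other nodes and at $0$.

By (10), $\|g\|_{L^1(\mathbb R)}\le D^C$. The Paley–Wiener theorem gives $g(y)=\int\hat g(\tau)e^{iy\tau}d\tau$, where $\hat g$ is continuous, bounded by $D^C$, and zero for $|\tau|\ge T/(2\kappa)$. The weights

$$w_t=\kappa^{-1}\hat g\big((t-\bar t)/\kappa\big)$$

are therefore supported on $I$ and bounded by $D^C/T$. Poisson summation gives

$$\sum_{t\in I}w_te^{if(t-\bar t)}=\sum_{j\in\mathbb Z}e^{2\pi ij\bar t}\,g\big(\kappa(f+2\pi j)\big).$$

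For $|f|\le1$ and $j\ne0$, the assumption $T\ge6D^2$ gives $|\kappa(f+2\pi j)|\ge4D|j|$. By (10) and the choice of $r$, these terms sum to at most $D^Ce^{-bD}$ in absolute value.

The function $L-\ell$ is a combination of exponentials with frequencies $0$ and $\pm f_{c'}$, whose coefficients have absolute sum at most $2B$. Applying the weights to it yields

$$\tfrac12|z_c|\,|g(\lambda)|\le\Big|\sum_{t\in I}w_t\big(L(t)-\ell\big)\Big|+D^CBe^{-bD}\le D^C(\sigma+\varepsilon).$$

This proves (9). ∎

### B.4 Step 4: The Lower Bound

Take the minus sign in (8). Let $\lambda_*$ be the smallest node above $\kappa F$. Since $\kappa F\ge N/D\ge1/D$, Lemma 2 applies. Also $D\Psi(\lambda_*)=D\Psi(x)+O(1)$.

If $\lambda_*>\beta$, then $D\Psi(x)=O(1)$. Channel $0$ alone, with amplitude $\varepsilon/2$ and phase zero at $\delta$, proves the bound. So assume that $\lambda_*\le\beta$.

**A vanishing sum.** For $\lambda\in\Lambda$, set

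$$a_\lambda=\frac{\varphi(\lambda)(\lambda+\lambda_*)}{G'(\lambda)}.$$

Fix a real $\tau$ with $|\tau|\le\pi D-r/D$. Integrate $\varphi(\zeta)(\zeta+\lambda_*)e^{i\tau\zeta}/G(\zeta)$ over circles centered at $0$ that pass midway between consecutive points of $\Lambda$. By Lemma 1 and (6), the integrand is $O(|\zeta|^{-2})$ on these circles, for fixed $D$. The residue theorem gives

$$\sum_{\lambda\in\Lambda}a_\lambda e^{i\lambda\tau}=0.$$

Let $S(\tau)$ be the part of this sum with $|\lambda|\le\beta$. Recall that $U\ge0$ on the real line and $U=b$ outside $[-\beta,\beta]$. Using (7), separation and the decay of $\varphi$, we obtain

$$\sum_{|\lambda|\le\beta}|a_\lambda|\le D^{C_1},\qquad|S(\tau)|\le\sum_{|\lambda|>\beta}|a_\lambda|\le D^{C_1}e^{-bD} \tag{11}$$

for all $|\tau|\le T/(2\kappa)$. Moreover,

$$a_{-\lambda_*}=0,\qquad|a_{\lambda_*}|\ge D^{-C}e^{-bD}e^{D\Psi(x)}.$$

**Two stable logits.** Let $\tau_0=(\delta-\bar t)/\kappa$. Multiply all coefficients by one unit complex number so that $a_{\lambda_*}e^{i\lambda_*\tau_0}>0$. Define

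$$L_1(t)=\operatorname{Re}S(\tau),\qquad L_2(t)=\operatorname{Re}S\big(\tau_0+e^{-1/D}(\tau-\tau_0)\big).$$

Their frequencies are $|\lambda|/\kappa$ and $e^{-1/D}|\lambda|/\kappa$, for nodes with $1/D<|\lambda|\le\beta$. Because $6D^2\le T\le\theta$, we have $6/\theta\le|\lambda|/\kappa\le1$. All these frequencies therefore belong to the standard schedule, and both functions have the form (1).

The argument of $S$ in $L_2$ lies between $\tau_0$ and $\tau$, so (11) bounds both logits on $I$. After multiplication by $B/(2D^{C_1})$, both have norm at most $B$ and are $\varepsilon$-stable.

At lag $\delta$, corresponding terms of $L_1$ and $L_2$ are equal. Pruning removes the terms with $|\lambda|\ge\lambda_*$ from $L_1$, and those with $|\lambda|>\lambda_*$ from $L_2$. Before scaling, the two errors thus differ by exactly $|a_{\lambda_*}|$. One of the scaled logits has

$$|\mathcal E|\ge\frac{B\,|a_{\lambda_*}|}{4D^{C_1}}\ge D^{-C}\varepsilon\,e^{D\Psi(x)}.$$

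This completes the proof of Theorem 2. ∎

### B.5 Proof of Corollary 1

The error is a real linear functional of the centered Gaussian vector $z$. Its standard deviation equals its maximum over the ellipsoid $\|z\|_2^2/B^2+\sigma^2/\varepsilon^2\le1$. This ellipsoid contains $z/\sqrt2$ for every $\varepsilon$-stable $z$ of norm at most $B$. Conversely, if $z$ is in the ellipsoid, then $z/\sqrt m$ has norm at most $B$ and $\sigma\le\varepsilon$. Both bounds follow from Theorem 2. ∎

## C Proof of Theorem 3

Every soft window satisfies

$$\sum_{t\in I}p_tL(t)-\widetilde L=\operatorname{Re}\sum_{f_c>F}W(f_c)z_ce^{if_c\delta}. \tag{12}$$

**Upper bound in (a).** Put $a=1/\cos(F/2)$. Since $\operatorname{arccosh}a=\int_0^{F/2}\sec y\,dy\ge F/2$, we have $A\ge\cosh(\pi N)$. With $\bar t$ the midpoint of $I$, the degree and parity of $\operatorname{Ch}_T$ let us define $p$ by

$$\sum_{t\in I}p_te^{if(t-\bar t)}=\frac{\operatorname{Ch}_T(a\cos(f/2))}{A}.$$

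Setting $f=0$ shows that the weights sum to one. To see that they are nonnegative, expand

$$\operatorname{Ch}_T(ay)=\sum_j\frac{(a-1)^j}{j!}\,y^j\operatorname{Ch}_T^{(j)}(y).$$

Derivatives and products of Chebyshev polynomials are nonnegative combinations of Chebyshev polynomials, and $\operatorname{Ch}_j(\cos(f/2))=\cos(jf/2)$.

For $F\le f\le\pi$ we have $|W(f)|\le1/A$, so (12) is at most $B/A$ in absolute value. Stability puts $\sum_tp_tL(t)$ within $\varepsilon$ of $L(\delta)$, which proves the bound.

**Lower bound in (a).** Fix $F'\in(F,\pi)$, and let $y_j=\cos(F'/2)\cos(j\pi/T)$ for $0\le j\le T$. Lagrange interpolation gives weights $a_j$ such that $Q(1)=\sum_ja_jQ(y_j)$ for every polynomial $Q$ of degree at most $T$. Their signs alternate, so

$$\sum_j|a_j|=A':=\operatorname{Ch}_T\big(1/\cos(F'/2)\big).$$

Taking $Q=\operatorname{Ch}_{2|t-\bar t|}$ gives

$$1=\sum_ja_j\cos\big(\omega_j(t-\bar t)\big)\quad(t\in I),\qquad\omega_j=2\arccos y_j\in[F',2\pi-F'].$$

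At integer lags, a frequency $\omega_j>\pi$ can be replaced by $2\pi-\omega_j$ with a change of phase. Hence the constants $\pm B/A'$ are logits on $I$ of norm at most $B$ that use only discarded channels. Any rule returns the same value for both, and so errs by at least $B/A'$ on one of them. Let $F'$ decrease to $F$.

**Part (b).** For a discarded frequency $f$, put $j=\lceil\pi/f\rceil$. The points $1$, $e^{i(j-1)f}$ and $e^{ijf}$ divide the unit circle into arcs of length at most $\pi$, so their convex hull contains $0$. Some probability distribution on $\{0,j-1,j\}$ therefore has Fourier transform zero at $f$.

Convolve these distributions over all discarded channels. By assumption, the result can be translated to a distribution $p$ on $I$. Then $W(f_c)=0$ for every discarded channel, and (12) vanishes. ∎
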